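# Short Proofs for Rectangle Expansion in Decision Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To raise the recall of a decision tree, Chaubal et al. enlarge its positive leaves while limiting the loss of precision. Their main theorem states that optimal expansion is NP-hard when the number of features is part of the input. They prove it by repeated oracle calls from another geometric problem, whose hardness they cite. We give a two-paragraph proof directly from independent set, using a known encoding of graphs as points. The proof extends to every fixed precision loss $\delta\in[0,1)$.

We also give a simpler data structure for their second theorem, which concerns the running time of their heuristic. On a real RAM with rounding, it executes the heuristic on $n$ samples with $d$ features in $O(nd+n\lg n)$ total time.

## CCS CONCEPTS

• **Theory of computation → Problems, reductions and completeness**; **Computational geometry**.

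## KEYWORDS

Decision trees, Rectangle expansion, NP-hardness, Independent set

## 1 INTRODUCTION

Suppose a decision tree that detects faults in one network is moved to another, where it misses too many of them. Each leaf of the tree is an axis-aligned rectangle. A natural repair is to enlarge the positive leaves until they cover more faults, without admitting too many false alarms. Chaubal, Rzepecki, Nicholson, Piao and Sala [2] formalized this as the *optimal expansion problem*. They proved that it is NP-hard (their Theorem 1), and gave a data structure for running a greedy heuristic quickly (their Theorem 2).

**Our Contributions:** Section 3 reproves both theorems.

1. We prove NP-hardness, with $d$ part of the input, by one direct reduction. The only fact we cite is that maximum independent set is NP-hard. The reduction has no intermediate geometric problem, no pruning of points, and no loop over starting rectangles. Repeating the negative samples extends it to every fixed $\delta\in[0,1)$, including the value $0.1$ used in the experiments of [2].
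2. We show that each sample can join the heuristic's rectangle along only one feature, which is known in advance. A single partition of the samples can therefore replace the $d$ cross-linked lists of [2]. On a real RAM with rounding, preprocessing takes $O(nd+n\lg n)$ time and the main loop takes $O(nd)$ time. The bounds stated in [2] are $O(nd\lg n)$ and $O(nd+\mathrm{iter}_{\max})$. We also show that arithmetic and comparisons alone cannot achieve either pair of bounds.

## 2 PRIOR WORK & LIMITATIONS

The only earlier proof of the hardness theorem that we know is the one in [2]. It starts from the problem of finding a rectangle with the most blue points and no red point, for which it cites Backer and Keil [1]. It deletes the blue points that coincide with red ones, isolates each remaining blue point in a rectangle, and calls an expansion oracle once for each such rectangle. A complete argument along this route needs two reductions, because the red-blue problem must itself be proved hard.

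The hardness of the red-blue problem is due to Eckstein et al. [3]. We use the encoding of vertices as unit vectors and edges as sums of two unit vectors, which we recall from their work and for which we claim no credit. Giannopoulos et al. [5] use a blue point at the origin, and red points that are sums of two blue points, in a more elaborate parameterized reduction. What we add is the observation that the input rectangle can force the origin into every solution. The encoding then applies to the expansion problem directly, and the second reduction disappears.

The heuristic of [2] resembles the pasting step of Friedman and Fisher [4]. Its data structure stores every sample in $d$ sorted lists, joined by a rank index and back pointers. Activity flags are propagated from list to list and undone after a rejected step. The analysis assumes that a rejected sample is never activated again in the same feature. However, the pseudocode retries rejected steps, and it has up to $d\cdot\mathrm{iter}_{\max}$ iterations. Our proof accounts for both points. We keep the idea of scanning sorted lists. Filing each sample under just one violated condition is similar in spirit to watched literals in SAT solvers [7].

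## 3 GEOMETRIC EXPANSION

A dataset is a list of $n$ samples $x_i\in\mathbb{R}^d$ with labels $y_i\in\{0,1\}$. A sample is *positive* if its label is 1, and *negative* otherwise. A *rectangle* is a product $I_1\times\dots\times I_d$ of intervals, possibly unbounded. Its precision $\mathrm{pr}(\cdot)$ is the fraction of the samples in it that are positive.

**Intuition.** On binary data, a rectangle that contains the origin makes one choice per feature: whether to admit the value 1. It is therefore just a set of features. A positive sample can reward the choice of a feature, and a negative sample can forbid a pair of features.

**Optimal Expansion Problem.** The input is a dataset, a number $\delta\ge0$, and a rectangle $\mathcal R$ containing at least one sample. A rectangle $\mathcal R'\supseteq\mathcal R$ is *feasible* if $\mathrm{pr}(\mathcal R')\ge(1-\delta)\,\mathrm{pr}(\mathcal R)$. The task is to find a feasible rectangle with the most positive samples. The dimension $d$ is part of the input.

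**Theorem 1.** *The optimal expansion problem is NP-hard, even with binary features and $\delta=0$.*

*Proof.* We reduce from maximum independent set, which is NP-hard [6]. Given a simple graph on $V=\{1,\dots,d\}$, identify each subset of $V$ with its indicator vector. The positive samples are the empty set and the singletons, and the negative samples are the edges. Let $\mathcal R=[0,\frac12]^d$ and $\delta=0$. The only sample in $\mathcal R$ is the empty set, so $\mathrm{pr}(\mathcal R)=1$. Hence a rectangle containing $\mathcal R$ is feasible exactly when it contains no negative sample.

For a rectangle $\mathcal R'=I_1\times\dots\times I_d\supseteq\mathcal R$, let $U=\{v: 1\in I_v\}$. Every $I_v$ contains 0, so **a sample lies in $\mathcal R'$ if and only if it is a subset of $U$**. Thus $\mathcal R'$ contains $1+|U|$ positive samples, and it is feasible if and only if $U$ is independent. Every $U\subseteq V$ arises in this way, by widening the intervals of $\mathcal R$ indexed by $U$ to $[0,1]$. An optimal expansion therefore yields a maximum independent set. □

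We remark that this is also a many-one reduction to the decision version: an independent set of size $k$ corresponds to $k+1$ positive samples. The proof works equally well with $\mathcal R=(-\infty,\frac12)^d$, widening intervals to the whole line. That rectangle is a leaf of a decision tree of depth $d$.

The same construction gives more.

**Corollary.** *Fix $\delta\in[0,1)$ and $\varepsilon\in(0,1)$. On binary datasets in which samples may repeat, optimal expansion with this $\delta$ is NP-hard, and is NP-hard to approximate within a factor of $d^{1-\varepsilon}$.*

*Proof.* Fix an integer $c\ge1/(1-\delta)$ and list each negative sample $c(d+1)$ times. There are only $d+1$ positive samples, so a rectangle containing a negative sample has precision at most $1/(c+1)<1-\delta$. The feasible rectangles are therefore the same as before.

Let $\alpha$ be the size of a maximum independent set. A $\rho$-approximate expansion gives an independent set $U$ with $1+|U|\ge(1+\alpha)/\rho$. If $U$ is empty, replace it by one vertex. The result has size at least $\alpha/(2\rho)$. For $\rho=d^{1-\varepsilon}$ and large $d$, we have $2\rho\le d^{1-\varepsilon/2}$. Zuckerman [8] proved that for every fixed $\eta>0$ it is NP-hard to approximate maximum clique on $d$ vertices within $d^{1-\eta}$. By complementation the same holds for independent set, and we take $\eta=\varepsilon/2$. □

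For $\delta\ge1$ the whole space is an optimal solution, so the range of $\delta$ cannot be enlarged.

**Heuristics for Geometric Expansion.** Algorithm 1 restates the heuristic of [2]. Its further parameters are a rate $\beta>0$ and a number of rounds $\mathrm{iter}_{\max}$.

Let $l_j$ and $r_j$ be the ends of the current interval $I_j$, and let $w_j=r_j-l_j$. If exactly one end is infinite, it is replaced in this formula by the extreme value of feature $j$, on that side, among the samples in $\mathcal R$. If both ends are infinite, then $w_j=\infty$.

A *step* moves one end of $I_j$ outward by $\Delta$. It is *in range* if $l_j-\Delta\ge\min_i x_{i,j}$ for the left end, or $r_j+\Delta\le\max_i x_{i,j}$ for the right end. The operation Collect returns the set $S$ of samples that a step would add. Commit takes the step, and Rollback declines it.

**Algorithm 1** (Chaubal et al. [2])

```
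R0 ← R;  Initialize(R)
for j = 1, ..., d:                            // phase j
    Δ ← β · w_j
    if Δ = 0 or Δ = ∞: skip this phase
    repeat iter_max times:                    // one round
        for the left end, then the right end:
            if the step is in range:
                S ← Collect
                if pr(R ∪ S) ≥ (1 − δ) pr(R0): Commit
                else: Rollback
return R
```

We work on a real RAM with unit-cost arithmetic, comparisons and rounding. Collect returns $S$ by reference, together with its size and its number of positive samples.

**Theorem 2.** *In this model there is a data structure that supports Collect, Commit and Rollback as Algorithm 1 calls them, and uses $O(n+d)$ space beyond the $O(nd)$ of the dataset. Initialize takes $O(nd+n\lg n)$ time. The loop over $j$ can then be executed in $O(nd)$ time, for any value of $\mathrm{iter}_{\max}$.*

*Proof.* Initialize marks the samples in $\mathcal R_0$, and records their number and how many of them are positive. It puts every other sample into the bucket $B_j$, where $j$ is the **last** feature in which that sample lies outside $\mathcal R_0$. It then sorts each $B_j$ by feature $j$. The buckets are disjoint, so this meets the stated time and space bounds.

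Phase $j$ changes only $I_j$, and when it begins, $I_j,\dots,I_d$ still have their initial values. A sample collected in this phase lies outside the initial $I_j$ and inside the initial $I_{j+1},\dots,I_d$. It therefore belongs to $B_j$. We begin the phase by discarding the members of $B_j$ that violate one of the current $I_1,\dots,I_{j-1}$. Each survivor joins $\mathcal R$ exactly when $I_j$ reaches it.

One scan of feature $j$, using the marks, gives $\Delta$. It also gives, for each end, the number $m\ge0$ of successive steps that are in range. A survivor at distance $a$ from $I_j$ is reached at step $\lceil a/\Delta\rceil$ of its end, or at step $\lfloor a/\Delta\rfloor+1$ if that end is open. For each end, we cut the sorted survivors into *blocks* of equal step number. We queue the blocks by step number, storing the size and positive count of each. Preparing the phase takes $O(n+d|B_j|)$ time.

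For each end, let $s$ be the number of steps taken, and let $t$ be the step number of the first block in its queue ($\infty$ if there is none). The operations are as follows.

- Collect returns the first block if $t=s+1$, and the empty set otherwise.
- Commit increments $s$. If a block was returned, it dequeues the block, marks its samples, and adds its counts to the totals for $\mathcal R$.
- Rollback does nothing.

Each operation and each precision test takes constant time, apart from marking, which happens at most once per sample.

It remains to skip the rounds that add no sample. Call an end *ready* if $t\le m$ and its first block passes the precision test against the present totals. The current rectangle is always feasible, so every empty step that is in range is accepted. Hence, until a sample is added, readiness does not change and each round replaces $s$ by $\min(s+1,\,t-1,\,m)$ at both ends.

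Let $q$ be the least value of $t-s-1$ over the ready ends ($\infty$ if there are none), capped by the number of rounds left. The next $q$ rounds add no sample, and we perform them all at once by setting $s\leftarrow\min(s+q,\,t-1,\,m)$ at both ends. If a round remains, some ready end now has $s=t-1$. That end adds its block in the next round, unless the other end adds a block first. We execute this round normally and repeat.

Every repetition except the last adds a sample, so there are at most $|B_j|+1$ repetitions. The total time is $\sum_j O(n+d|B_j|)=O(nd)$. □

We remark that the model does not weaken the theorem of [2], whose bounds are also out of reach for arithmetic and comparisons alone. Take two positive samples, $0$ and $z\in[1,d+1)^d$, with $\mathcal R=[0,1]^d$, $\beta=1$ and $\mathrm{iter}_{\max}=d$. Algorithm 1 returns $\prod_j[0,\lfloor z_j\rfloor]$, and the bounds of [2] allow $O(d)$ total time.

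A deterministic algorithm that uses only arithmetic and at most $\tau$ two-way comparisons has at most $2^\tau$ execution paths. Each path outputs fixed rational functions of $z$. In each of the $d^d$ unit cubes of inputs, some path is followed on a set of positive measure, so its functions are identically that cube's answer. Different cubes have different answers, and hence $\tau\ge d\lg d$.

## 4 CONCLUSION

Each of the two theorems of [2] follows from one observation. Optimal expansion is hard because, on binary data, a rectangle containing the origin is a set of features. The heuristic is fast because each sample can enter only along the last feature in which it starts outside.

Our hardness instances have a number of features that grows with the graph, and one rectangle with a single sample to expand. They leave open how well the heuristic approximates the optimum under assumptions that reflect real target data.
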